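# Learning Hidden Markov Models from Conditional Samples Is Hard Away from Temperature One

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs), and more generally low rank distributions, can be learned in polynomial time from conditional samples. Kakade, Krishnamurthy, Mahajan and Zhang proved this under a fidelity assumption, which Liu and Moitra later removed. We show that these guarantees do not survive sampling at a different temperature, that is, raising each next-symbol distribution to a known power $\beta\ne1$ and renormalizing. We prove two main results:

1. At every temperature other than one, distributions of rank four can simulate arbitrary Boolean circuits.
2. If there are pseudorandom functions in $\mathsf{NC}^1$, tempered models of length $T$ cannot be learned from conditional samples in polynomial time once $|\beta-1|\ge T^{-1/2+c}$, for any fixed $c>0$. This holds at rank eight, for binary HMMs, and for HMMs of inverse polynomial fidelity.

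The exponent $1/2$ is optimal. With exact conditional probabilities, learning remains easy at every temperature. Thus the two oracles of Kakade et al. differ in computational power for distribution learning.

## 1 Introduction

Learning an HMM from independent samples is at least as hard as learning parity with noise [MR05]. Kakade, Krishnamurthy, Mahajan and Zhang [KKMZ23] showed that this obstacle can be avoided by a learner that chooses prefixes and asks how they continue. They gave two algorithms in the spirit of Angluin's $L^*$ [Ang87]. The first receives exact conditional probabilities and learns every low rank distribution. The second receives only conditional samples and needs a spectral condition called fidelity. Liu and Moitra [LM25] dispensed with that condition. For low rank distributions, then, samples are as useful as exact probabilities up to polynomial factors.

How far does this equivalence extend? Both papers are motivated by language models, which are routinely sampled at a temperature other than one. Tempering seems harmless. It is a known, invertible transformation of each next-symbol distribution, and it adds no unknown parameter. The learner can even undo it and learn the underlying low rank distribution. We show that learning the distribution that is actually being sampled is nevertheless cryptographically hard.

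The closest precedent for our mechanism comes from quantum computing. Aaronson [Aar05], following Abrams and Lloyd [AL98], showed that changing the exponent in the Born rule gives a quantum computer the power of postselection. There the exponent acts on one final measurement of the whole state. Here it acts on one visible symbol at a time, and the event to be postselected is hidden. Golowich, Liu and Shetty [GLS25] learn models whose matrix of *logits* has low rank. That is a different class, and it is closed under tempering. Risteski and Vuong [RV26] prove a cryptographic phase transition for learning to sample from Ising models. We know of no earlier hardness result for tempered low rank models with conditional queries.

**Contributions.** We prove that tempering postselects on a hidden event, at the cost of one extra dimension. We use this to make a model of constant rank write out the computation of any circuit. We then construct models that generate, with no prompt, the labeled inputs of a pseudorandom function, while every query reveals essentially nothing beyond values of that function. Two short upper bounds show that the temperature threshold is tight and that the hardness disappears with exact probabilities.

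### 1.1 Preliminaries

**Notation.** Let $P$ be a distribution on $\mathcal O^T$. We write $P(h)$ for the probability of a prefix $h$, and $P(f\mid h)$ for the probability that $f$ follows $h$. All target distributions have full support. For positive numbers, $a\approx_\delta b$ means $|\ln(a/b)|\le\delta$. Distributions that satisfy this pointwise are within $\delta$ in total variation (TV) distance.

#### 1.1.1 Low rank distributions and temperature

An HMM consists of a time-homogeneous Markov chain and an emission distribution for each state. We describe HMMs by time-dependent processes with $W$ internal states, in which the next state may depend on the symbol just emitted. Taking triples (time, internal state, symbol) as states turns such a process into an HMM with $TW|\mathcal O|$ states.

**Definition 1.1 (Rank and fidelity [KKMZ23]).** Let $M_t$ be the matrix with entries $P(f\mid h)$, with rows $f\in\mathcal O^{T-t}$ and columns $h\in\mathcal O^t$. The *rank* of $P$ is $\max_t\operatorname{rank}M_t$.

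The distribution has *fidelity* $\Delta^*$ if, for each $t\in[T]$, there are at most $1/\Delta^*$ columns that span the column space of $M_t$ and for which every nonzero eigenvalue of
$$\Pi_t^{1/2}M_t^\top\Gamma_t^{-1}M_t\Pi_t^{1/2}$$
is at least $\Delta^*$. Here $\Pi_t=\operatorname{diag}(P(h))$, and $\Gamma_t$ is the diagonal matrix holding the average of the chosen columns.

**Definition 1.2 (Tempering).** For $\beta>0$, the distribution $P_\beta$ is generated one symbol at a time by
$$P_\beta(o\mid h)=\frac{P(o\mid h)^\beta}{\sum_{o'}P(o'\mid h)^\beta}.$$
Its temperature is $1/\beta$.

Fix an integer $\beta_0\ge2$. We always assume $\beta\in[1/\beta_0,\beta_0]$, and constants may depend on $\beta_0$. In computational statements, $\beta$ is a rational of at most $T$ bits. Put
$$\eta=\min\{|\beta-1|,1\},\qquad K=\eta^2T.$$
On a binary alphabet, tempering applies the increasing map $\phi(x)=x^\beta/(x^\beta+(1-x)^\beta)$ to the probability of a $1$. With $\sigma(z)=1/(1+e^{-z})$, we have $\phi(\sigma(z))=\sigma(\beta z)$. On any alphabet,
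$$P(\cdot\mid h)\approx_\delta P'(\cdot\mid h)\quad\Longrightarrow\quad P_\beta(\cdot\mid h)\approx_{2\beta\delta}P'_\beta(\cdot\mid h)\tag{1}$$
for next-symbol distributions.

#### 1.1.2 Learning models

**Definition 1.3 (Oracles).** A *conditional sampling oracle* takes a prefix $h$ and returns a fresh completion drawn from $P(\cdot\mid h)$. An *exact probability oracle* takes $h$ and a completion $f$ and returns $P(f\mid h)$. A *$\lambda$-bit probability oracle* may instead return any number that is $\approx_{2^{-\lambda}}P(f\mid h)$.

The first two oracles are those of [KKMZ23]. An algorithm *learns $P_\beta$ to accuracy $\varepsilon$* if, with probability at least $3/4$, it outputs a circuit that does one of the following:

- samples a distribution within TV distance $\varepsilon$ of $P_\beta$;
- evaluates a real function $\widehat P$ with $\frac12\|\widehat P-P_\beta\|_1\le\varepsilon$.

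The learner knows $\beta$, $T$ and the class containing $P$. Its hypothesis need not be an HMM or have low rank.

**Assumption 1.4 (Pseudorandom functions in $\mathsf{NC}^1$).** There are keyed functions $G_k:\{0,1\}^n\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log n)$, such that polynomial-size oracle circuits have negligible advantage in distinguishing $G_k$, for random $k$, from a random function.

This follows from the decisional Diffie–Hellman assumption or the hardness of factoring [NR04], and from suitable ring-LWE assumptions [BPR12].

### 1.2 Our results

At temperature one, deleting positions from a sequence cannot increase its rank. So a distribution of constant rank cannot even write a long random string twice, however much scratch space it has. Our first theorem, which is unconditional, shows that no such limitation exists at other temperatures.

**Theorem 1 (Simulating circuits).** *Let $\beta\ne1$ and $0<\varepsilon<1/2$. Let $\mathsf C$ be a Boolean circuit with $s$ inputs and gates in total. There is a binary distribution $P$ of rank at most $4$ and length $T=O(s^2\log(s/\varepsilon)/\eta^2)$ such that the symbols of $P_\beta$ at certain fixed positions are within TV distance $\varepsilon$ of the output of $\mathsf C$ on a uniform input. The same holds with a binary HMM having $O(sT)$ states in place of a distribution of rank $4$.*

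Our main result is the following lower bound.

**Theorem 2 (Hardness with conditional samples).** *Suppose Assumption 1.4 holds. Fix $c\in(0,1/2)$ and $\gamma\in(0,1)$, and let $\beta=\beta(T)$ satisfy $|\beta-1|\ge T^{-1/2+c}$ for large $T$. For each of the following classes, no $\operatorname{poly}(T)$-time algorithm learns $P_\beta$ to accuracy $1/10$ for all $P$ in the class:*

- *(a) binary distributions of rank at most $8$;*
- *(b) binary HMMs with at most $T^2$ states;*
- *(c) HMMs with at most $T^2$ states, at most $T$ symbols, and fidelity $T^{-O(1)}$.*

*This holds even given conditional sampling oracles and $\lceil K^{1-\gamma}\rceil$-bit probability oracles for both $P$ and $P_\beta$.*

In particular, every fixed temperature other than one is hard, even when log-probabilities are available to $T^{0.99}$ bits. Part (c) shows that the fidelity assumption of [KKMZ23] does not help. The next theorem, which we derive from known algorithms, marks the limits of the lower bound.

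**Theorem 3 (Upper bounds).** *Let $P$ be a binary distribution of rank at most $r$.*

- *(i) For $\beta\in[3/4,2]$, a conditional sampling oracle for $P$ suffices to learn $P_\beta$ to accuracy $\varepsilon$ in time $\operatorname{poly}(r,T,1/\varepsilon,e^K)$.*
- *(ii) For every $\beta$, an exact probability oracle for either $P$ or $P_\beta$ suffices, using $\operatorname{poly}(r,T,1/\varepsilon)$ real arithmetic operations, including powers.*

So learning from samples is easy for $|\beta-1|=O(\sqrt{\log T/T})$ and hard for $|\beta-1|\ge T^{-1/2+c}$. Under subexponential security, hardness begins at $\operatorname{polylog}(T)/\sqrt T$, and the time required is $\exp(K^{\Omega(1)})$ (Remark 4.2). One quantitative gap remains.

**Open Problem 1.** *Does learning from conditional samples require time $\exp(K^{1-o(1)})$?*

**Paper organization.** Section 2 explains the ideas. Sections 3, 4 and 5 prove the three theorems, except that the instances of high fidelity are built in Appendix A. Section 6 discusses the scope of the results.

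## 2 Technical overview

### 2.1 Background: hard instances and queries

By Barrington's theorem [Bar89], a five-state machine can evaluate an $\mathsf{NC}^1$ function if its input is repeated many times. This is the classical route to hardness for learning automata from examples [PW90, KV94]. Queries defeat it, because $L^*$ probes the machine with inconsistent copies. Angluin and Kharitonov [AK95] restore hardness for richer classes by making malformed queries uninformative, and we use that idea too.

Distribution learning adds an obstacle. As in [KMR+94], the target must itself generate the labeled inputs. A low rank distribution cannot generate repeated copies of a long random string, and by [LM25] no other encoding can give hardness. The ability to generate hard inputs must come from tempering.

### 2.2 Postselection

Let a process have a hidden flag, *alive* or *dead*. In a long block of padding it emits ones at rate $q$ when alive and at a slightly lower rate $p$ when dead. Given any history, the probability of a one then lies in $[p,q]$.

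Since $\phi$ is not the identity, we can arrange $\phi(p)\ge q$. The tempered model then emits ones at rate at least $q$, whatever its posterior. It reads this output as evidence that it is alive. A block of length $N$ multiplies the odds of being alive by $\exp(\Omega(\eta^2N))$. This explains why $K=\eta^2T$ is the governing parameter.

### 2.3 Local normalization

In a low rank distribution, the probabilities of the two extensions of a prefix must add up to the probability of that prefix. Postselection lifts this constraint, because any excess can be sent to the dead state. We may therefore choose next-symbol probabilities proportional to *any* positive linear scores of a linearly updated vector, provided the scores have at most exponential range.

Three coordinates $(1,D,D^2)$ then suffice for computation. The digits of $D$ hold the pending inputs of all later gates, and $D^2$ tests whether the leading digit is zero. Storing data in the digits of a number is familiar from recurrent networks [SS95]. Writing a circuit out gate by gate is standard for autoregressive predictors [Mal24].

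### 2.4 Hiding the key

The tempered model writes a random $x$, copies it many times, and ends with $G_k(x)$. If a query contains inconsistent copies, $D$ ends up nonzero. We add a large multiple of $D^2$ to the scores of both final symbols, which makes the answer to such a query almost exactly uniform. Every query can then be answered with black-box access to $G_k$.

## 3 Simulating circuits (Theorem 1)

### 3.1 Construction

**Definition 3.1 (Scorer).** A *scorer* of width $d$ and length $m$ consists of a vector $v(\varnothing)\in\mathbb R^d$, matrices $A_{t,a}$ and vectors $u_{t,a}$, for $t\in[m]$ and $a\in\{0,1\}$. For $w\in\{0,1\}^{t-1}$, put
$$v(wa)=A_{t,a}v(w),\qquad F(w,a)=u_{t,a}^\top v(w),\qquad Z(w)=F(w,0)+F(w,1).$$
It is *$L$-bounded* if every score $F(w,a)$ lies in $[2^{-L},2^L]$. It then defines a distribution $Q$ on $\{0,1\}^m$ by $Q(a\mid w)=F(w,a)/Z(w)$.

An $L$-bounded scorer is *nonnegative* if all entries of the $u_{t,a}$ lie in $[2^{-L},2^L]$, and $v(\varnothing)$ and the $A_{t,a}$ are nonnegative with column sums at most $2^L$.

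Let $p=2/3$ if $\beta>1$ and $p=1/3$ if $\beta<1$. Put $\zeta=\eta/12$ and $q=p+\zeta\le3/4$. Since $\sigma'\ge4/25$ on $[-2\ln2,2\ln2]$,
$$\phi(p)\ge p+\tfrac4{25}\eta\ln2\ge q.\tag{2}$$

Fix an $L$-bounded scorer and $\lambda\ge1$. Set
$$\rho=2^{-3L-1},\qquad N=\lceil18(L+\lambda)/\zeta^2\rceil.$$
The *padded distribution* $P$ is generated by a process that starts alive and runs for $m$ stages. Stage $t$ has three steps.

1. If alive, the process survives with probability $\kappa(w)$ and otherwise dies for good. Here $w$ is the string of earlier data symbols, and
$$\kappa(\varnothing)=\rho Z(\varnothing),\qquad \kappa(wa)=\rho Z(wa)/F(w,a).$$
2. It emits a fixed number $N_t\ge N$ of independent *padding symbols*. They are Bernoulli$(q)$ if it is alive and Bernoulli$(p)$ if it is dead.
3. It emits one *data symbol*, drawn from $Q(\cdot\mid w)$ if it is alive and uniformly if it is dead.

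Boundedness gives $0<\kappa\le1$. A history *lies in stage $t$* if its next symbol belongs to that stage. Its hidden state always means the state at the moment that next symbol is emitted.

### 3.2 Analysis

**Proposition 3.2 (Rank of the padded distribution).** *$P$ has rank at most $d+1$. If the scorer is nonnegative, $P$ is generated by a process with $d+1$ internal states, and so by an HMM with $2(d+1)T$ states.*

*Proof.* Let $h$ lie in stage $t$ and have data $w$. Let $b_q(h)$ be the Bernoulli$(q)$ likelihood of its padding. The identity $Z(w)Q(a\mid w)\kappa(wa)=\rho Z(wa)$ gives
$$\Pr[h,\text{alive}]=\rho^tZ(w)b_q(h).\tag{3}$$

The law of the future is a mixture of two laws. The law given death depends only on $|h|$. For the law given survival, fix a future $f$ with data $a_t,\dots,a_m$, and write $w^{(j)}=wa_t\cdots a_{j-1}$. The same identity gives, for $t\le j\le m$,
$$Z(w)\Pr[f,\ j\text{ is the last stage alive}\mid h,\text{alive}]
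=c_j(f)\,\rho^{j-t}\Big(F(w^{(j)},a_j)-\rho Z(w^{(j+1)})\Big).$$
Here $Z(w^{(m+1)})=0$ by convention. The factor $c_j(f)$ collects the probabilities of the padding and of the data emitted after death, and it does not depend on $w$. The right side is linear in $v(w)$. Summing over $j$ shows that the laws given survival span at most $d$ dimensions, which proves the rank bound.

For a nonnegative scorer, put $z_t=u_{t,0}+u_{t,1}$ and split "alive" into states $i\in[d]$.

- The process starts in $i$ with probability $\rho z_1(i)v(\varnothing)_i$.
- It stays in $i$ during padding.
- It emits data symbol $a$ with probability $u_{t,a}(i)/z_t(i)$.
- If $t<m$, it then moves to $j$ with probability $\rho z_{t+1}(j)A_{t,a}(j,i)/u_{t,a}(i)$.

The last probabilities sum to at most $\rho2^{3L+1}=1$. All remaining probability, initially and in transitions, goes to the dead state. By induction,
$$\Pr[h,\text{state }i]=\rho^tz_t(i)\,v(w)_i\,b_q(h).\tag{4}$$
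Summing over $i$ recovers (3), and the data symbol given survival has law $Q(\cdot\mid w)$. By induction on $|h|$, the two processes assign the same probability to every history. ∎

The next lemma is the postselection step.

**Lemma 3.3 (Tempering postselects).** *The data symbols of $P_\beta$ are within TV distance $(2\beta+1)m2^{-\lambda}$ of $Q_\beta$.*

*Proof.* At a padding position, $P(1\mid h)\ge p$ for every $h$. By (2), $P_\beta(1\mid h)\ge q$. So, given any past, the number of ones in the padding of stage $t$ stochastically dominates a Binomial$(N_t,q)$ variable. Call the stage *good* if this number is at least $(q-\zeta/6)N_t$. By Hoeffding's inequality, a stage is bad with probability at most $e^{-N_t\zeta^2/18}\le2^{-\lambda}$.

Padding with a fraction $x$ of ones increases the posterior log-odds of being alive, computed under $P$, by
$$N_t\Big(x\ln\frac qp+(1-x)\ln\frac{1-q}{1-p}\Big).$$
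At $x=q$ the bracket is at least $2\zeta^2$, by Pinsker's inequality. Its slope in $x$ lies in $(0,6\zeta]$, because $p,q\in[1/4,3/4]$. Good padding therefore adds at least $N_t\zeta^2\ge18(L+\lambda)$.

Suppose all stages so far are good. We claim that the posterior probability $\delta$ of death, just before each data symbol, is at most $2^{-2L-\lambda-2}$. At the start of stage 1, the probability of being alive is at least $2^{-4L}$. At the start of a later stage it is, by induction, at least
$$\tfrac12Q(a\mid w)\kappa(wa)=\frac{\rho Z(wa)}{2Z(w)}\ge2^{-5L-2}.$$
Hence $\delta\le2^{5L+2}e^{-18(L+\lambda)}$ after the padding, which proves the claim.

Since $Q(a\mid w)\ge2^{-2L-1}$, we obtain
$$P(a\mid h)=(1-\delta)Q(a\mid w)+\delta/2\approx_{2^{-\lambda}}Q(a\mid w).$$
By (1), the tempered data symbol can be coupled with a draw from $Q_\beta(\cdot\mid w)$, failing with probability at most $2\beta2^{-\lambda}$. A union bound over bad stages and failed couplings finishes the proof. ∎

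It remains to design scorers. A *paired circuit* has $n$ input wires $w_1,\dots,w_n$ and $g\ge1$ gates. Gate $j$ reads two literals $\ell_j,\ell'_j$, each an earlier wire or its negation. It writes their OR on wire $n+2j-1$ and their AND on wire $n+2j$. The *trace* of an input $x$ is the string of all $n+2g$ wire values.

**Lemma 3.4 (Scorers for circuits).** *For every paired circuit and integer $B\ge17$, there are a scorer of width $3$ and a nonnegative scorer of width $16g$, both $O(g\log B)$-bounded, with the following properties. Input wires are uniform. After any prefix of a trace that contains all the inputs, the score of the wrong next value is at most $17/B$ times that of the correct one.*

*Proof.* *Width three.* Define the affine functions
$$e_j(w)=\ell_j+\ell'_j-w_{n+2j-1}-w_{n+2j},\qquad D(w)=\sum_{j=1}^gB^{-j}e_j(w).$$
Evaluate them on a prefix by setting the unwritten wires to zero. Then $D(wa)=D(w)+\alpha_ta$ for a constant $\alpha_t$ depending only on the position. So $v=(1,D,D^2)$ has linear updates.

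At an input wire, let both scores be $1$. At either output wire of gate $j$, let
$$F(w,0)=1,\qquad F(w,1)=1/B+B^{2j+1}D(w)^2.$$
We have $|D|\le1$ on every string, so the scorer is $O(g\log B)$-bounded.

Let $w$ be a prefix of a trace whose next wire belongs to gate $j$. The sum of two bits equals their OR plus their AND. Hence $e_i(w)=0$ for $i<j$, and $e_i(w)\in\{0,1,2\}$ for $i\ge j$. Moreover, $e_j(w)\neq0$ exactly when the correct next value is $1$. We have
$$0\le B^jD(w)-e_j(w)\le4/B.$$
Thus $F(w,1)\le17/B$ when the correct value is $0$, and $F(w,1)\ge B$ when it is $1$.

*Nonnegative.* Give each gate a four-bit register holding the values of the wires it reads and writes, with zero for unwritten wires. Let $v(w)$ concatenate the indicator vectors of these registers, so $d=16g$. The updates are $0/1$ matrices with column sums one. At an output wire of gate $j$, put
$$F(w,a)=\mathbf 1[\text{the literals in register }j\text{ prescribe }a]+\frac{\mathbf 1^\top v(w)}{dB}.\tag{5}$$
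At an input wire, use only the second term. That term lies in $[1/(dB),1/B]$, and the entries of $u_{t,a}$ lie in $[1/(dB),2]$. The stated properties follow. ∎

*Proof of Theorem 1.* Each AND, OR or NOT gate of $\mathsf C$ is simulated by one paired gate, so the trace has length $m\le2s$. Apply Lemma 3.4 with $B=\lceil17(2m/\varepsilon)^{\beta_0}\rceil$. Under $Q_\beta$ the inputs are uniform, and some wire is wrong with probability at most $m(17/B)^{1/\beta_0}\le\varepsilon/2$.

Pad with $\lambda=\lceil\log_2(2(2\beta+1)m/\varepsilon)\rceil$ and $N_t=N$. Lemma 3.3 adds error at most $\varepsilon/2$, and Proposition 3.2 gives the bounds on rank and states. The length is $m(N+1)=O(s^2\log(s/\varepsilon)/\eta^2)$. ∎

## 4 Hardness with conditional samples (Theorem 2)

### 4.1 Construction

By [Bar89], each $G_k$ is computed by a permutation branching program of width five and polynomial length. Each instruction reads one input bit and applies a permutation of $[5]$ selected by that bit. Started in state $1$, the program ends in state $1+G_k(x)$. By inserting identity instructions, we may assume that it reads the variables in cyclic order and that its length is a fixed polynomial $g=g(n)$. Only the permutations depend on $k$.

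Take the paired circuit in which both literals of gate $j$ are the variable read by instruction $j$. Each gate writes two copies of that variable. Let $m=n+2g+1$, allowing one more data symbol after the trace.

Given a large $T$, choose the largest $n$ with $m\le K^{\gamma/3}$, and set
$$\lambda=\lceil K^{1-\gamma}\rceil,\qquad B=2^{2\lambda}.$$
Since $K\ge T^{2c}$, both $n$ and $\lambda$ are $T^{\Omega(1)}$.

Extend each scorer of Lemma 3.4 by the indicator vector $y(w)\in\mathbb R^5$ of the program's state. Instruction $j$ is applied to the first output of gate $j$, whether or not that output is correct. For $|w|=m-1$, let $\mathrm{out}_k(w)$ be $1$ if the final state is $2$, and $0$ otherwise. Define a penalty $V$ and a constant $\nu\le 1/B$ as follows.

- **Class (a).** Use $v=(y,D,D^2)$. This has width $7$, as $\mathbf 1^\top y$ supplies the constant $1$. Put $V(w)=(B^gD(w))^2$ and $\nu=1/B$.
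- **Class (b).** Append $y$ to the registers, and use (5) with $d=16g+5$. Let $V(w)$ count the registers that show an incorrect output. Put $\nu=\mathbf 1^\top v/(dB)=(g+1)/(dB)$.

In both cases $V$ is linear in $v$, vanishes on traces, and is at least $1$ on all other strings of length $m-1$. To see this in (a), note that $e_j\in\{-2,\dots,2\}$ vanishes only when both copies are correct. The integer $\sum_jB^{g-j}e_j$ is nonzero if any $e_j$ is, because its first nonzero term dominates the rest.

The final scores are
$$F(w,b)=\mathbf 1[\mathrm{out}_k(w)=b]+B\,V(w)+\nu.\tag{6}$$
Both scorers are $L$-bounded with $L=O(m\lambda)$, chosen independently of $k$, and the second is nonnegative. We have
$$m(N+1)=O(m^2\lambda/\eta^2)=O(TK^{-\gamma/3})\le T.$$
So we can choose padding lengths that give total length exactly $T$. Let $P^k$ be the padded distribution. By Proposition 3.2, it belongs to class (a) or (b), respectively.

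### 4.2 Analysis

The reduction needs only the following properties. All asymptotic statements are uniform in $k$.

**Proposition 4.1 (Hard families).** *Each of the classes (a), (b), (c) contains a family $\{P^k\}$ for which there are distributions $\widetilde P^\psi$, indexed by all functions $\psi:\{0,1\}^n\to\{0,1\}$, such that:*

1. *The next-symbol distribution $\widetilde P^\psi(\cdot\mid h)$ is computable in $\operatorname{poly}(T)$ time with at most one query to $\psi$.*
2. *$P^k(o\mid h)\approx_{4/B}\widetilde P^{G_k}(o\mid h)$ for every history $h$ and symbol $o$.*
3. *Under $P^k_\beta$, the symbols at the first $n$ data positions and the last position are within TV distance $o(1)$ of $(x,G_k(x))$ for uniform $x$.*
4. *The first $T-1$ symbols of $P^k_\beta$ can be sampled to TV error $o(1)$ in $\operatorname{poly}(T)$ time, with no access to $k$ or $G_k$.*

*Proof for (a) and (b).* The earlier scores involve $y$ only through its sum. The final normalizer $Z(w)=1+2BV(w)+2\nu$ does not involve $k$ either. So the key affects the padded process only through the last symbol, when alive. This proves property 4.

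Define $\widetilde P^\psi$ by changing that last rule. If $w$ is the trace of $x$, emit $b$ with probability
$$\frac{\mathbf 1[\psi(x)=b]+\nu}{1+2\nu}.$$
Otherwise emit a uniform bit. The posterior of the hidden flag is computed by a forward recursion on rationals of polynomial length, which gives property 1.

When $\psi=G_k$, the two rules agree on traces. On other strings, (6) gives $Q(b\mid w)=\frac12(1\pm1/Z(w))$ with $Z(w)\ge2B$, so $Q(b\mid w)\approx_{1/B}1/2$. Mixing both sides with the same dead branch preserves this relation. This proves property 2.

On a trace, the wrong final score is at most $1/B$ times the correct one. Lemmas 3.3 and 3.4 now give property 3, with error at most $(2\beta+1)m2^{-\lambda}+m(17/B)^{1/\beta_0}$. ∎

Appendix A proves the proposition for class (c).

*Proof of Theorem 2.* Suppose a polynomial-time learner exists. We construct a distinguisher with oracle access to $\psi$.

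Run the learner up to its time bound. Answer its queries using $\widetilde P^\psi$ and $\widetilde P^\psi_\beta$, one symbol at a time, with numerical error at most $1/B$ per answer (relative error for probabilities, TV error for samples). By property 1, this takes polynomial time. Let $X$ be the set of points at which $\psi$ is queried.

Next, extract a pair $(x,b)$ from the hypothesis without querying $\psi$.

- If the hypothesis is a sampler, draw a sequence. Read $x$ from its first $n$ data positions and $b$ from its last position.
- If it is an evaluator $\widehat P$, draw $h$ of length $T-1$ using property 4. Read $x$ from $h$, and choose $b\in\{0,1\}$ to maximize $\widehat P(hb)$.

Accept if $x\in\{0,1\}^n\setminus X$ and $\psi(x)=b$. For a random function $\psi$, this happens with probability at most $1/2$.

Now let $\psi=G_k$ and write $P^*=P^k_\beta$. By property 2 and (1), the probability of any completion, tempered or not, is simulated to within $\approx_{8\beta_0T/B}$. For large $T$, the probability answers are therefore valid $\lambda$-bit answers, and each sampling answer has TV error at most $2^{-\lambda}$. So the hypothesis has accuracy $1/10$ with probability at least $3/4-o(1)$. Fix such a hypothesis and the set $X$, and note that $|X|2^{-n}=o(1)$.

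For a sampler, property 3 shows that we accept with probability at least $9/10-o(1)$.

For an evaluator, consider a history $h$ with binary $x$ on which our choice differs from $b^*=G_k(x)$. Then
$$\sum_{b'\in\{0,1\}}|\widehat P(hb')-P^*(hb')|\ \ge\ P^*(hb^*)-P^*(h(1-b^*))\ \ge\ P^*(h)-2\big(P^*(h)-P^*(hb^*)\big).$$
Sum over these histories. The left side totals at most $1/5$, and the subtracted terms total $o(1)$ by property 3. So these histories have probability at most $1/5+o(1)$, and we accept with probability at least $4/5-o(1)$.

In either case, the overall acceptance probability is at least $3/5-o(1)$. The distinguisher has size $\operatorname{poly}(T)=\operatorname{poly}(n)$, contradicting Assumption 1.4. ∎

**Remark 4.2 (Subexponential security).** A learner running in time $t$ yields a distinguisher of size $\operatorname{poly}(t,T)$. The error terms that depend on $t$ are at most $tT(2^{-\lambda}+2^{-n})$, and $n,\lambda=K^{\Omega(1)}$. Suppose $G_k$ is secure against circuits of size $2^{n^a}$ for some $a>0$. The same proof then gives $t\ge\exp(K^{\Omega(1)})$ whenever $K\ge(\log T)^C$, for a sufficiently large constant $C$.

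## 5 Upper bounds (Theorem 3)

### 5.1 Conditional samples near temperature one

We use the algorithm of [LM25]. Given a conditional sampling oracle for a binary distribution $P$ of rank $r$, it runs in time $\operatorname{poly}(r,T,1/\varepsilon')$. With probability $1-\varepsilon'$, it returns $\widehat P$ with $\mathrm{TV}(P,\widehat P)\le\varepsilon'$. Its sampler computes each next-symbol distribution from the prefix in polynomial time, so we can also sample $\widehat P_\beta$.

*Proof of Theorem 3(i).* For $x=\sigma(z)$, the bounds $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$ and $\beta\ge3/4$ give
$$\frac{(\phi(x)-x)^2}{x(1-x)}\le4\eta^2z^2e^{-|z|/2}\le9\eta^2.$$
The left side is the $\chi^2$ divergence of one tempered step from the original step. Iterating, at every prefix length,
$$\mathbb E_{h\sim P}\big[(P_\beta(h)/P(h))^2\big]\le(1+9\eta^2)^T\le e^{9K}.$$

For $\beta\in[3/4,2]$ we have $\phi'(x)\le8(x(1-x))^{-1/4}$, which is square integrable. By Cauchy–Schwarz, $|\phi(x)-\phi(x')|^2=O(|x-x'|)$. Also,
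$$P(h)\,|P(1\mid h)-\widehat P(1\mid h)|\le|P(h1)-\widehat P(h1)|+|P(h)-\widehat P(h)|,$$
so $\mathbb E_{h\sim P}|P(1\mid h)-\widehat P(1\mid h)|\le4\varepsilon'$ at every length. Couple the two tempered samplers and apply Cauchy–Schwarz once more:
$$\mathrm{TV}(P_\beta,\widehat P_\beta)\le\sum_{t<T}\ \mathbb E_{h\sim P_\beta,\,|h|=t}\big|\phi(P(1\mid h))-\phi(\widehat P(1\mid h))\big|=O\big(Te^{9K/2}\sqrt{\varepsilon'}\big).$$
Take $\varepsilon'$ to be a small constant times $\varepsilon^2e^{-9K}/T^2$. ∎

### 5.2 Exact probabilities at any temperature

The exact algorithm of [KKMZ23] uses samples only to find counterexamples, and these may as well be drawn from $P_\beta$. For a short proof we quote the corresponding result on weighted automata [BBB+00]. Suppose $H:\{0,1\}^*\to\mathbb R$ has Hankel matrix $(H(hf))_{h,f}$ of rank $R$. Then $H$ can be learned exactly from value queries and $O(R)$ equivalence queries. The number of operations is polynomial in $R$ and the length of the longest counterexample.

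*Proof of Theorem 3(ii).* We have $P(o\mid h)=P(of\mid h)/P(f\mid ho)$ for any completion $f$ of $ho$, and likewise for $P_\beta$. Also $(P_\beta)_{1/\beta}=P$. So either exact oracle lets us compute $P(h)$ and sample from $P_\beta$.

Let $H(h)=P(h)$ for $|h|\le T$, and $H(h)=0$ otherwise. Its Hankel rank is at most $r(T+1)$. To answer an equivalence query for $\widehat H$, draw $O(\varepsilon^{-1}\log(2rT))$ sequences from $P_\beta$. Compare $\widehat H(ho)$ with $H(ho)$ for every proper prefix $h$ of these sequences and both symbols $o$, and return any disagreement. Stop when none is found.

By a union bound over the equivalence queries, with probability at least $3/4$ the final $\widehat H$ passes this comparison on a set of sequences of $P_\beta$-measure at least $1-\varepsilon$. Output the sampler that chooses $o$ with probability proportional to $|\widehat H(ho)|^\beta$, and uniformly if both values vanish. It gives every sequence in that set exactly its probability under $P_\beta$, so its TV error is at most $\varepsilon$. ∎

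## 6 Discussion

The two learning theorems of [KKMZ23] extend to different degrees. Learning with exact probabilities is algebraic and works at every temperature. Learning with samples tolerates a change of order $T^{-1/2}$ and, under a standard assumption, essentially no more. Neither constant rank nor high fidelity changes this.

The instances in classes (a) and (b) show why learning the underlying model is not enough. Untempered, they die in the first stage with probability at least $1-2^{-2L}$. They are all exponentially close to one known product distribution. Tempering moves almost all of the probability onto behavior that a TV guarantee for $P$ is free to ignore.

These are worst-case instances, and they do not show that trained language models behave this way. Besides Open Problem 1, we leave open the smallest possible ranks in Theorems 1 and 2, and whether one-way functions alone suffice for hardness.

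## A Proofs for Section 4

We prove Proposition 4.1 for class (c), with the same $n,g,m,\lambda$ and $B$. To obtain high fidelity, we add rare symbols that noisily reveal the state and then reset it. These resets must not let the learner probe the branching program. So each reset also puts weight on an *alarm* state, which outweighs the program's states as soon as an instruction is applied.

### A.1 Construction

Modify the scorer of class (b). Let $d=16g+6$, $R=dB$ and $\tau=1/(10R^2B)$.

- Add an alarm coordinate. It is initially zero, and every update leaves it unchanged.
- Call the five coordinates of the program *secret*. Multiply their initial value, and each of their update matrices, by $\tau$. In stage $t$ they then equal $\tau^ty(w)$.
- Keep the scores (5) before the last step. At the last step use
$$F(w,b)=\tau^{-m}\Big(\sum_{i\text{ secret, with output }b}v_i+v_{\rm alarm}+V\Big)+\frac{\mathbf 1^\top v}{dB}.$$

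This scorer is nonnegative and $O(m\lambda)$-bounded, so it can be padded to length $T$ as before. On the trace of $x$, the final score is $\mathbf 1[G_k(x)=b]$ plus a term that is at most $1/B$. The vectors $z_t=u_{t,0}+u_{t,1}$ satisfy the following.

- Each $z_t$ is constant on the secret coordinates.
- For $t<m$, any two entries of $z_t$ have ratio at most $R$.
- The vector $z_m$ is at most $2\tau^{-m}$ on secret coordinates. It is at least $2\tau^{-m}$ on the alarm and on register values that show an incorrect output.

Take the process of Proposition 3.2, with $W=d+1$ internal states including the dead one. Put
$$J=\frac{I+\mathbf 1\mathbf 1^\top}{W+1},\qquad\theta=\tfrac14(WT^2)^{-\beta_0}.$$
The matrix $J$ is symmetric and stochastic, with least eigenvalue $1/(W+1)$.

Add *special symbols* $\star_1,\dots,\star_W$. At each position, in state $s$, the process takes its usual step with probability $1-\theta$. With probability $\theta J(i,s)$, it instead emits $\star_i$ and draws its state for the next position from column $i$ of $J$. Let $P^k$ be the resulting distribution. Since $W=O(T^{1/3})$, it is an HMM with at most $T^2$ states and $T$ symbols for large $T$.

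### A.2 Fidelity

**Proposition A.1.** *$P^k$ has fidelity $\theta^3/(W+1)^5=T^{-O(1)}$.*

*Proof.* At $t=T$, any one column spans, and the only nonzero eigenvalue is $1$. Fix $t<T$. All histories ending in $\star_i$ have the same law of the future, which we call $\mu_i$. Since $J$ is invertible, the $\mu_i$ span the laws of the future from all $W$ states, and hence all columns of $M_t$. Choose these $W$ columns.

Let $\pi_i\ge\theta/(W+1)$ be the probability that symbol $t$ is $\star_i$. For $a\in\mathbb R^W$, define $\xi(h)=a_i\sqrt{P^k(h)}/\pi_i$ if $h$ ends in $\star_i$, and $\xi(h)=0$ otherwise. Then
$$\|\xi\|_2^2\le\frac{W+1}\theta\|a\|_2^2,\qquad M_t\Pi_t^{1/2}\xi=\sum_ia_i\mu_i.$$
The diagonal of $\Gamma_t$ sums to one. Apply Cauchy–Schwarz, and then marginalize to the first symbol of the future:
$$\Big\|\Gamma_t^{-1/2}\sum_ia_i\mu_i\Big\|_2\ge\Big\|\sum_ia_i\mu_i\Big\|_1\ge\theta\|J^2a\|_1\ge\frac{\theta\|a\|_2}{(W+1)^2}.$$
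So the matrix in Definition 1.1 has Rayleigh quotient at least $\theta^3/(W+1)^5$ on a subspace of dimension $W$. Its rank is at most $W$, so all of its nonzero eigenvalues obey this bound. ∎

### A.3 Proof of Proposition 4.1 for class (c)

*Properties 3 and 4.* Each special symbol has probability at most $\theta$, while some binary symbol has probability at least $1/4$. Under $P^k_\beta$, a special symbol therefore appears with probability at most $TW(4\theta)^{1/\beta_0}=1/T$. Until one appears, the posterior and the odds between $0$ and $1$ are those of the binary padded distribution. The two tempered distributions are thus within TV distance $1/T$. The binary one has properties 3 and 4 by the argument of Section 4.2.

*Property 1.* Before the last position, the five secret states have the same probabilities of emitting each binary symbol and of dying. A special symbol replaces the posterior by a column of $J$. Hence, for any history of length less than $T$, the posterior of each non-secret state is independent of $k$. So is the total posterior of the secret states.

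Define $\widetilde P^\psi(\cdot\mid h)$ by computing the posterior with every permutation replaced by the identity, with one exception. If $h$ lies in the last stage, contains no special symbol, and has the trace of $x$ as its data, put all the secret mass on program state $1+\psi(x)$. Then apply the emission rules, which do not depend on $k$. This gives property 1.

*Property 2.* Let $\psi=G_k$. The simulated posterior is exact in the exceptional case. It is also exact if $h$ contains a special symbol and no data position follows the last one, since no permutation has acted since the reset. We claim that in every other case the secret states have total posterior at most $1/B$. As in (4), the posterior of a living state $i$ in stage $t$ is proportional to $z_t(i)v_i$, where $v$ evolves by the update matrices from the start or from the last reset.

- *No special symbol, and $t<m$.* The secret coordinates sum to at most $\tau$, and each register sums to $1$. The secret posterior is at most $R\tau$.
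- *No special symbol, $t=m$, and the data are not a trace.* The secret states contribute at most $2$ to $z_m^\top v$, and an incorrect register contributes at least $2\tau^{-m}$. The secret posterior is at most $\tau^m$.
- *A data symbol follows the last reset.* The history ending at that reset lies in a stage before $m$. The entries of a column of $J$ differ by a factor of at most $2$, so just after the reset the secret coordinates sum to at most $10Rv_{\rm alarm}$. After one or more updates, they sum to at most $10R\tau v_{\rm alarm}$. In every stage, a secret entry of $z_t$ is at most $R$ times the alarm entry. The secret posterior is therefore at most $10R^2\tau=1/B$.

This proves the claim. It remains to compare the next-symbol probabilities in these cases. The symbol $\star_i$ has probability $\theta(1+\Pr[\text{state }i\mid h])/(W+1)$, so its true and simulated probabilities satisfy $\approx_{1/B}$. Binary symbols before the last position have identical probabilities. At the last position, every non-secret state treats $0$ and $1$ equally. So the true and simulated probabilities of each bit both lie in $\frac{1-\theta}2[1-1/B,\,1+1/B]$, and they satisfy $\approx_{4/B}$. ∎
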